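\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{alem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{The likelihood ratio for the number of regimes in mixture\\ autoregressive models with unrestricted mixing weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Likelihood theory for observation-dependent regime switching confines the coefficients of the mixing weights to a compact set, although the model itself supplies no such set. This paper determines what happens without it. A logistic mixture autoregression with $M$ regimes, constrained only by a lower bound on the variances, is fitted to $T$ observations generated by $M_0<M$ regimes. The true regimes are assumed to be jointly stable, with distinct variances and distinct slopes in their weights; $M_0=1$ is the stationary linear Gaussian autoregression. The likelihood ratio statistic then has exact order $\log\log T$ if $M=M_0+1$, $\sqrt{\log T}$ if $M_0+2\le M\le 2M_0$, and $\log T$ if $M>2M_0$. In the last case we find the limit of the statistic divided by $\log T$, for all $M_0$ and $M$ and any number of lags in the weights. This limit gives the critical penalty for estimating the number of regimes under a fixed upper bound. BIC is consistent, whereas every penalty of smaller order overestimates the number of regimes as soon as the bound exceeds $2M_0$.
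\end{abstract}

\section{Introduction}

In a mixture autoregressive model each observation is drawn from one of several linear autoregressions. When the probabilities of these regimes are functions of past observations, the switching is called observation-dependent. The standard specification is the logistic mixture autoregressive (LMAR) model of Wong and Li (2001). Its version with many regimes is a mixture of experts (Jacobs et al., 1991) with lagged values as covariates (Carvalho and Tanner, 2005). The first question in any application is how many regimes the data support, and the usual answer compares maximized likelihoods.

Meitz and Saikkonen (2017) derived the null distribution of the likelihood ratio (LR) statistic for one regime against two. In their LMAR example the coefficients of the mixing weight range over a compact set that excludes zero slopes, and the limit is the supremum of a chi-squared process over that set. They leave larger numbers of regimes open. Related tests for independent data are due to Kasahara and Shimotsu (2015) and Shen and He (2015). Consistency of penalized criteria for mixtures of experts has been shown by Olteanu and Rynkiewicz (2011) and, for least squares with dependent data, by Mendes (2026), in both cases under compactness or related regularity conditions. For the weights, compactness is a real restriction. It excludes abrupt switching, and the limit distribution depends on a bound that the investigator has to invent.

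That compactness matters is known from other models. In a normal mixture with an unbounded mean the LR statistic diverges (Hartigan, 1985), at the rate $\log\log T$ (Bickel and Chernoff, 1993; Liu and Shao, 2004). A faster rate appears when a model can isolate single observations. This happens with two change points (see Yao, 1988), and in neural networks with two surplus hidden units, for which Hagiwara et al.\ (2001) and Fukumizu (2003) obtained lower bounds of order $\log T$. These works are the closest to ours. We know of no result on the growth of the LR statistic in an overfitted LMAR model with unrestricted weights.

Here we determine this growth for any true number $M_0$ and any fitted number $M>M_0$ of regimes. The only constraint in estimation is a lower bound on the variances. The true regimes are assumed to be jointly stable and to have distinct variances and distinct weight slopes. We show that the statistic has exact order
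\[
\log\log T\ \text{ if } M=M_0+1,\qquad \sqrt{\log T}\ \text{ if } M_0+2\le M\le 2M_0,\qquad \log T\ \text{ if } M>2M_0 .
\]
The reason for the three ranges is geometric. One surplus regime can only take over a half-space. With $2M_0+1$ regimes, the true model can be copied on both sides of a hyperplane, and the last regime can be placed on the hyperplane itself, where it collects outliers. With fewer regimes this is possible only far in the tails, where a single true regime dominates and one regime can stand in for the copy.

Under the assumptions just mentioned, the paper makes three contributions. (1) It gives matching upper and lower bounds in all three ranges. As far as we know, the intermediate order $\sqrt{\log T}$ has not appeared before for this model. (2) For $M>2M_0$ it gives the exact constant. If $m\ge2$ lags enter the weights, the statistic divided by $\log T$ converges in probability to
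\[
2\max_{1\le K\le M/M_0}\min\{m(M-KM_0),\ \max\{0,(K-1)(m+1)-1\}\},
\]
and if $m=1$ it converges to $2\lfloor (M-M_0)/(M_0+1)\rfloor$. (3) It gives the critical penalty for choosing the number of regimes from a bounded range. This penalty is of order $\log T$, in contrast to the order $\log\log T$ found by Gassiat and van Handel (2013) for location mixtures, and BIC always exceeds it. The main work is in the upper bounds. They need no reparameterization and no expansion of the overfitted likelihood, so the singularities of its information matrix never have to be classified.

Section 2 describes the model, Section 3 studies the LR statistic, Section 4 treats the selection of the number of regimes, and Section 5 concludes. Proofs are in Appendices A--C.

We end with some notation. Throughout, $R=\log T$, and $T$ is large. The letters $c$ and $C$ denote positive constants, and $\wp$ denotes a quantity of the form $R^C$. All three may change from line to line, and none depends on the fitted parameter. A quantity is \emph{negligible} if it is at most $e^{-cR^2}$, and an event has \emph{overwhelming probability} if the probability of its complement is negligible. We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. Finally, $U_T\asymp_p a_T$ means that $\PP(ca_T\le U_T\le Ca_T)\to1$ for some $c$ and $C$.

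\section{Logistic mixture autoregressive models}

\subsection{General formulation}

Fix $1\le m\le p$, and set $x_t=(y_{t-1},\dots,y_{t-p})$, $w_t=(y_{t-1},\dots,y_{t-m})$ and $z_t=(x_t,y_t)$. For a generic point $z=(x,y)$, the vector $w$ consists of the first $m$ coordinates of $x$. In the LMAR model with $M$ regimes, the conditional density of $y_t$ given its past is
\begin{equation}\label{model}
f_\theta(z)=\sum_{j=1}^M\pi_j(w)f_j(y\mid x),\qquad \pi_j(w)=\frac{\exp \ell_j(w)}{\sum_{i=1}^M\exp \ell_i(w)},
\end{equation}
evaluated at $z=z_t$. Here $f_j(\cdot\mid x)$ is the normal density with mean $\mu_j(x)$ and variance $\sigma_j^2$, and both $\mu_j$ and the \emph{index} $\ell_j$ are affine functions. Only differences of indices matter, so each additional regime brings $m+p+3$ parameters.

The parameter space $\Theta_M$ consists of all affine functions $\ell_j$ and $\mu_j$ and all $\sigma_j\ge\underline\sigma$, where $\underline\sigma>0$ is fixed. Without such a bound the likelihood would be infinite. With it, all densities in (\ref{model}) are bounded by a constant $c_0$. A regime can be split into two identical ones, so the models are nested in $M$.

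\subsection{Two particular examples}

\paragraph{Linear null.} If $M_0=1$, the data follow a linear Gaussian AR($p$) model. With $M=2$ this is the LMAR testing problem of Meitz and Saikkonen (2017), with their restrictions on the parameter space removed.

\paragraph{One transition variable.} If $m=1$, the weights depend on $y_{t-1}$ only. As the slopes of the indices grow, the model approaches a threshold autoregression with up to $M-1$ thresholds.

\section{The likelihood ratio statistic}

\subsection{The null hypothesis and the statistic}

Stars indicate true values, and $f^*=f_{\theta^*}$.

\begin{assumption}\label{ass}
The $y_t$ form a stationary process generated by (\ref{model}) with $M_0\ge1$ regimes, and
\begin{description}
\item[(i)] the companion matrices of the $M_0$ autoregressions are strict contractions in a common norm;
\item[(ii)] $\sigma_1^*,\dots,\sigma_{M_0}^*$ are distinct and larger than $\underline\sigma$;
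\item[(iii)] the slope vectors of $\ell_1^*,\dots,\ell_{M_0}^*$ are distinct.
\end{description}
\end{assumption}

For $M_0=1$, part (i) is the usual stationarity condition. In general it holds if, for instance, the largest absolute autoregressive coefficients at the $p$ lags sum to less than one. Part (ii) keeps the true regimes apart at every $x$. Part (iii) says that the switching does depend on the observations. The distinctness in (ii) and (iii) holds generically.

Let $L_T(\theta)=\sum_{t=1}^T\log f_\theta(z_t)$ and $\Lambda_T(\theta)=\exp\{L_T(\theta)-L_T(\theta^*)\}$. For a fixed $M>M_0$, the statistic of interest is\[
LR_T(M)=2\Bigl[\sup_{\Theta_M}L_T-\sup_{\Theta_{M_0}}L_T\Bigr].
\]
Its growth will be described by the integer
\begin{equation}\label{kappa}
\kappa=\kappa(M_0,M)=\max_{1\le K\le M/M_0}\min\{m(M-KM_0),\,D_K\},
\end{equation}
where $K$ is an integer, $D_1=0$, and for $K\ge2$
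\[
D_K=K-1\ \text{ if } m=1,\qquad D_K=(K-1)(m+1)-1\ \text{ if } m\ge2 .
\]
Thus $\kappa=0$ if $M\le2M_0$, and $\kappa\ge m$ otherwise. To interpret (\ref{kappa}), divide $\RR^m$ into $K$ regions according to which of $K$ affine functions is largest, and put a copy of the true model in each region. Each of the remaining $M-KM_0$ regimes can occupy one wall between two regions, and a wall can be made to pass through $m$ observations. All the walls together, however, have only $D_K$ degrees of freedom.

\subsection{Localization and envelopes}

Let $g$ and $g_w$ be the stationary densities of $x_t$ and $w_t$, and put
\[
h^2(\theta)=\int\bigl(\sqrt{f_\theta}-\sqrt{f^*}\bigr)^2g(x)\,dz,\qquad W=[-R,R]^m,\qquad Z=[-R,R]^{p+1}.
\]
With overwhelming probability all the $z_t$ lie in $Z$.

\begin{lem}\label{loc}
Under Assumption \ref{ass}, for any fixed $M\ge1$ and with probability tending to one, $\log\Lambda_T(\theta)\le-cTh^2(\theta)+CR^{12}$ for all $\theta\in\Theta_M$.
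\end{lem}

We may therefore restrict attention to the nonrandom set $\mathcal T=\{\theta\in\Theta_M:Th^2(\theta)\le R^{13}\}$. A function $G$ is called an \emph{envelope} of a subset of $\mathcal T$ if $|\sqrt{f_\theta}-\sqrt{f^*}|\le G$ on $Z$ for all $\theta$ in that subset. The use of an envelope to obtain local entropy bounds for mixtures is due to Gassiat and van Handel (2014). In our model no single envelope suffices when $M>2M_0$, and what matters is how many are needed.

\begin{lem}\label{prob}
Let Assumption \ref{ass} hold. Suppose that $\mathcal T$ is a union of $n_T\le T^C$ nonrandom sets, each having an envelope with $\int_ZG^2(Tg+1)\,dz\le N_T$, where $1\le N_T\le T^C$. Then for every $\delta>0$ there is a constant $C_\delta$ such that, with probability tending to one,
\[
\sup_{\Theta_M}\log\Lambda_T\le(1+\delta)\log n_T+C_\delta\log(N_TR).
\]
\end{lem}

\subsection{The cells of the regimes}

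Set $B=R^3$, $\psi_j=\max_i\ell_i-\ell_j$ and $S_j(b)=\{w\in W:\psi_j(w)\le b\}$. Regime $j$ is \emph{active} if $S_j(B)$ is nonempty, and its \emph{cell} is then the convex polytope $S_j=S_j(2B)$. The cells cover $W$. An inactive regime has negligible weight on all of $W$, and an active one has negligible weight outside its cell.

The next lemma says that the fitted density can depart substantially from the true one only inside small cells or where there are few observations. It holds however the regimes cancel one another.

\begin{lem}\label{env}
Under Assumption \ref{ass}, for all $\theta\in\mathcal T$ and $z\in Z$,
\[
g(x)\bigl(\sqrt{f_\theta(z)}-\sqrt{f^*(z)}\bigr)^2\le\frac{\wp}{T}\sum_{j\ \mathrm{active}}\frac{\mathbf 1(w\in S_j)}{|S_j|}.
\]
\end{lem}

\subsection{Counting the configurations of cells}

By Lemma \ref{env}, an envelope is available once every cell has been located up to a factor $\wp$ in volume. We locate the cells by successive refinement. At each scale some cells are already resolved and form $K$ groups, each of which must contain at least $M_0$ regimes. Refining the other cells costs at most $m$ degrees of freedom per cell. It also costs at most $D_K$ in total, because small cells must lie along the walls of the large ones. The number $K$ may change with the scale, but the smaller of the two costs never exceeds $\kappa$.

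\begin{lem}\label{count}
Let Assumption \ref{ass} hold. Put $N=1$ if $M=M_0+1$, and otherwise put $N=\exp(C_0\sqrt R)$ with a suitable constant $C_0$. Then $\mathcal T$ is a union of at most $\wp T^\kappa$ sets, each with the following property. The active regimes are the same throughout the set, and for each active $j$ there is a fixed $E_j\subset W$ such that $S_j\subset E_j$ throughout the set, and either $|E_j|\le\wp|S_j|$ throughout the set or $\PP(w_t\in E_j)\le\wp N/T$.
\end{lem}

\subsection{The growth of the statistic}

\subsubsection{Main result}

Two further facts are needed. The constructions described in the Introduction give lower bounds, and the correctly specified model behaves regularly although $\Theta_{M_0}$ is not compact.

\begin{lem}\label{low}
Under Assumption \ref{ass}, with probability tending to one, $\sup_{\Theta_M}\log\Lambda_T$ is at least
(i) $c\log R$ if $M\ge M_0+1$, (ii) $c\sqrt R$ if $M\ge M_0+2$, and (iii) $\kappa R-C\log R$ if $M>2M_0$.
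\end{lem}

\begin{lem}\label{null}
Under Assumption \ref{ass}, $0\le\sup_{\Theta_{M_0}}\log\Lambda_T=O_p(1)$. If $M<M_0$, then $\sup_{\Theta_M}\log\Lambda_T\le-cT$ with probability tending to one.
\end{lem}

Together, the lemmas give the following theorem.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, and let $M>M_0$ be fixed.
\begin{description}
\item[(i)] If $M=M_0+1$, then $LR_T(M)\asymp_p\log\log T$.
\item[(ii)] If $M_0+2\le M\le2M_0$, then $LR_T(M)\asymp_p\sqrt{\log T}$.
\item[(iii)] If $M>2M_0$, then $LR_T(M)/\log T\to2\kappa(M_0,M)$ in probability.
\end{description}
\end{thm}

Two remarks, both justified at the end of Appendix C, locate the source of these rates. First, the freedom of the weights is enough to produce them. The three orders are unchanged if the means and variances are confined to a compact set with the true values in its interior. Second, the middle range is a product of observation dependence. If Assumption \ref{ass}(iii) is replaced by the condition that the true weights are constant, then $LR_T(M)=O_p(\log\log T)$ for all $M\le2M_0$.

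\subsubsection{Examples (continued)}

\paragraph{Linear null.} The middle range is empty. Against two regimes the statistic has order $\log\log T$, so the unrestricted test with any fixed critical value has asymptotic size one. Against three or four regimes it is asymptotic to $2m\log T$, and against five regimes to $4m\log T$. For $m\ge2$ and six regimes it is asymptotic to $(4m+2)\log T$. Here the limit $D_K$ is binding: the three walls between three regions have $2m+1$ degrees of freedom rather than $3m$.

\paragraph{One transition variable.} Formula (\ref{kappa}) reduces to $\kappa=\lfloor(M-M_0)/(M_0+1)\rfloor$. Each block of $M_0+1$ surplus regimes adds $2\log T$ to the statistic. With two true regimes, for instance, the statistic has order $\log\log T$ for $M=3$ and $\sqrt{\log T}$ for $M=4$, and it is asymptotic to $2\log T$ for $M=5,6,7$.

\section{Selecting the number of regimes}

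Fix an upper bound $\bar M>M_0$, and let $\hat M_T$ minimize $-2\sup_{\Theta_M}L_T+a_TM$ over $1\le M\le\bar M$, where $0\le a_T=o(T)$. BIC corresponds to $a_T=(m+p+3)\log T$. Define
\[
a^*(M_0,\bar M)=\max_{M_0<M\le\bar M}\frac{2\kappa(M_0,M)}{M-M_0}.
\]

\begin{thm}\label{sel}
Let Assumption \ref{ass} hold.
\begin{description}
\item[(i)] If $\liminf a_T/\log T>a^*(M_0,\bar M)$, then $\PP(\hat M_T=M_0)\to1$.
\item[(ii)] If $\limsup a_T/\log T<a^*(M_0,\bar M)$, then $\PP(\hat M_T>M_0)\to1$.
\item[(iii)] The supremum of $a^*(M_0,\bar M)$ over all $M_0<\bar M$ equals $1$ if $m=1$, and $2m(m+1)/(2m+1)$ if $m\ge2$.
\end{description}
\end{thm}

The supremum in (iii) is smaller than $m+1$. Hence BIC is consistent with no bound on any coefficient, and it would remain so if it counted only the parameters of the weights. On the other hand, $a^*>0$ whenever $\bar M>2M_0$. In that case AIC, the Hannan--Quinn criterion and every other criterion with a penalty of order $o(\log T)$ choose too many regimes with probability tending to one. By Theorem \ref{main}(ii), a penalty of order $\log\log T$ also fails when $M_0+2\le\bar M\le2M_0$.

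\section{Conclusions}

We have found how fast the LR statistic grows in an overfitted LMAR model whose only constraint is a lower bound on the variances. For jointly stable true regimes with distinct variances and distinct weight slopes, the order is $\log\log T$, $\sqrt{\log T}$ or $\log T$ according to the number of surplus regimes. In the last case the constant is explicit, and it fixes the critical penalty for selecting the number of regimes from a bounded range.

We have not determined the constants in the first two ranges, or a limit distribution for the centered statistic in any range. We have also not treated true regimes with equal variances. Such regimes can coincide along a hyperplane, near which fewer than $M_0$ regimes reproduce the true density, and the answer may then be different.

\appendix

\section{Details for the probability bounds}

Write $s_t$ for the regime that generates $y_t$, and $\varepsilon_t$ for the standardized innovation. Then $\varepsilon_t$ is $N(0,1)$ and independent of $s_t$ and the past.

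\begin{alem}\label{dgp}
(a) $\E\exp(c|x_t|^2)<\infty$. For some $\varrho<1$, the law of $x_{t+n}$ given $x_t=x$ is within $C(1+|x|)\varrho^n$ of the stationary law in total variation, and for $n\ge p$ it has a density bounded by $C$.

(b) The density $q$ of any fixed number of consecutive observations is bounded and positive, and $|\nabla\log q(v)|\le C(1+|v|)$.
\end{alem}

\begin{proof}
In the norm of Assumption \ref{ass}(i), $\|x_{t+1}\|\le\varrho\|x_t\|+C(1+|\varepsilon_t|)$. Iterating gives the exponential moment. The $p$-step transition density is a product of $p$ factors $f^*$, so it is bounded, positive and continuous. Compact sets are therefore small, and the same inequality gives the geometric bound (Meyn and Tweedie, 2009, Theorem 16.0.1).

For (b), note that $e^{-C(1+|z|^2)}\le f^*(z)\le c_0$ and $|\nabla\log f^*(z)|\le C(1+|z|)$. The density $q(v)$ is the average of a product of such factors over the vector $x'$ of the $p$ preceding observations. Hence $e^{-C(1+|v|^2)}\le q(v)\le C$ and $|\nabla\log q(v)|\le C(1+|v|+\E[|x'|\mid v])$. Moreover, $\E[e^{c|x'|^2}\mid v]\le C/q(v)$, and Jensen's inequality gives $\E[|x'|\mid v]\le C(1+|v|)$.
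\end{proof}

Call a measurable function $F(z,s)$ \emph{monotone} if it is continuous and nondecreasing in $s\ge0$.

\begin{alem}\label{cut}
There is a constant $V$ with the following property. Let $F$ be monotone with $|F(z,s)|\le G(z)$, let $\omega\ge0$ satisfy $\int G\omega\,dz<\infty$, and let $0<\epsilon<1/2$. Then $\Theta_M$ is covered by at most $\epsilon^{-V}$ sets, on each of which
\[
\int\Bigl[\sup_\theta F(z,f_\theta(z))-\inf_\theta F(z,f_\theta(z))\Bigr]\omega(z)\,dz\le\epsilon\int G\omega\,dz .
\]
\end{alem}

\begin{proof}
A set \emph{crosses} another if it neither contains it nor is disjoint from it. We use the cutting lemma of Chernikov, Galvin and Starchenko (2020, Theorem 3.2), which implies the following. For a family of subsets of a Euclidean space that is definable in an o-minimal structure, there are constants $C$ and $d$ and a second definable family such that, given $n$ members of the first family and $1<r<n$, the space is covered by at most $Cr^d$ members of the second, each crossed by at most $n/r$ of the given sets.

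The sets $\{\theta:f_\theta(z)>s\}$, indexed by $(z,s)$, are definable in the real exponential field, which is o-minimal (Wilkie, 1996). Give the pairs $(z,s)$ the atomless measure $\nu=\omega(z)\,dz\,F(z,ds)$, whose mass is at most $2\int G\omega$. The left side of the claimed inequality is at most the $\nu$-measure of the pairs whose sets cross the covering set. Crossing is a definable relation, so these sets of pairs form a Vapnik--Chervonenkis class (Laskowski, 1992). Some finite sample of pairs therefore reproduces their normalized $\nu$-measures uniformly to within $\epsilon/4$. Apply the cutting lemma to this sample with $r=4/\epsilon$.
\end{proof}

\begin{alem}\label{bern}
(a) If $|\xi|\le b$, then with overwhelming probability
\[
\Bigl|\sum_t\xi(z_t)-T\E\xi\Bigr|\le R^5\bigl\{(T\E\xi^2)^{1/2}+b\bigr\}.
\]
(b) If $F$ is monotone, $|F|\le b$ and $\xi_\theta(z)=F(z,f_\theta(z))$, then with overwhelming probability
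\[
\sum_t\xi_\theta(z_t)\le T\E\xi_\theta+R^6\bigl\{(T\E\xi_\theta^2)^{1/2}+b\bigr\}\quad\text{for all }\theta\in\Theta_M.
\]
The exceptional probabilities are bounded uniformly in $\xi$ and $F$.
\end{alem}

\begin{proof}
Split the sum into $\lceil R^2\rceil$ interlaced subsequences. By Lemma \ref{dgp}(a), each can be coupled with an independent sequence, with negligible probability of failure. Bernstein's inequality at level $e^{-R^2}$ then gives (a). For (b), use Lemma \ref{cut} with $\epsilon=1/T$, $G=b$ and $\omega=gf^*$. It gives $T^V$ functions $\bar\xi$, bounded by $b$, such that each $\xi_\theta$ lies below one of them with $\E(\bar\xi-\xi_\theta)\le b/T$. Apply (a) to these functions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{loc}]
Let $\xi^0_\theta=\log\{(f_\theta+f^*)/(2f^*)\}\ge-\log2$ and $\xi_\theta=\xi^0_\theta\mathbf 1_Z$, so that $|\xi_\theta|\le CR^2$. The Kullback--Leibler divergence dominates the squared Hellinger distance, which gives $\E\xi_\theta\le-ch^2(\theta)+\PP(z_t\notin Z)$. Also $\E\xi_\theta^2\le C\E(e^{\xi^0_\theta/2}-1)^2\le Ch^2(\theta)$. When all $z_t$ lie in $Z$, concavity gives $\log\Lambda_T(\theta)\le2\sum_t\xi_\theta(z_t)$. Now apply Lemma \ref{bern}(b).
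\end{proof}

\begin{proof}[Proof of Lemma \ref{prob}]
Fix $\beta\ge200$, and put $\epsilon=R^{-\beta}$ and $\eta=\epsilon^{1/8}$. For each envelope $G$, apply Lemma \ref{cut} with $F(z,s)$ equal to $\sqrt s-\sqrt{f^*(z)}$ truncated to $[-G,G]$, and with $\omega=G(Tg+1)\mathbf 1_Z$. This covers $\mathcal T$ by $n\le n_T(CN_T/\epsilon)^V$ brackets $\underline f\le f_\theta\le\bar f$ on $Z$ such that
\[
\int_{[-R,R]^p}d(x)(Tg(x)+1)\,dx\le\epsilon,\qquad\text{where } d(x)=\int_{-R}^R\bigl(\sqrt{\bar f}-\sqrt{\underline f}\bigr)^2dy .
\]
As $n\le T^C$, events of overwhelming probability hold for all brackets at once. We work on the event that all $z_t$ lie in $Z$.

\emph{Exceptional times.} For a given bracket let $D=\{x\in[-R,R]^p:d(x)>\epsilon^{1/2}\}$. Then $T\PP(x_t\in D)+|D|\le\epsilon^{1/2}$. Given a visit to $D$, Lemma \ref{dgp}(a) bounds the expected number of further visits, at least $p$ steps later and before time $T$, by $CR^2|D|+T\PP(x_t\in D)$ plus a negligible term. This is at most $\epsilon^{1/4}$. By the Markov property, more than $kp$ visits occur with probability at most $\epsilon^{(k+1)/4}$. Take $k=\lfloor4\log n/(\beta\log R)\rfloor+1$. With probability tending to one, no bracket has more than $kp$ visits.

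\emph{The other times.} Split $\{z\in Z:x\notin D\}$ into the set $Z_1$ on which $\bar f>(1+\eta)\underline f$ and the remaining set $Z_2$. For $x\notin D$ we have $\int\bar f\,\mathbf 1_{Z_1}dy\le Cd(x)/\eta^2$. Choose a member $\theta'\in\mathcal T$ of the bracket that maximizes $\int_{Z_2}f_\theta g\,dz$ over such members to within $1/T$, and write $f'=f_{\theta'}$. For any member $\theta\in\mathcal T$ of the bracket, let $\xi_\theta=(f_\theta/f'-1)\mathbf 1_{Z_2}$. Then $|\xi_\theta|\le\eta$ and $\int\xi_\theta^2f'g\,dz\le C\epsilon/T$. With $\Delta=|\sqrt{f^*}-\sqrt{f'}|$, we have $|f^*-f'|\le2\Delta\sqrt{f'}+\Delta^2$ and $T\int\Delta^2g\,dz\le R^{13}$. Consequently
\[
T\E\xi_\theta\le1+C(\epsilon R^{13})^{1/2}+\eta R^{13},\qquad T\E\xi_\theta^2\le C\epsilon+2\eta^2R^{13}.
\]
Apply Lemma \ref{bern}(b), with $F$ equal to $(s/f'-1)\mathbf 1_{Z_2}$ truncated to $[-\eta,\eta]$. With overwhelming probability, $\sum_t\xi_\theta(z_t)\le2$ for all these $\theta$. By Lemma \ref{bern}(a), also $\sum_{t:x_t\notin D}Cd(x_t)/\eta^2\le1$.

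\emph{Conclusion.} Let $\tilde f(\cdot\mid x)$ be the uniform density on $[-R,R]$ if $x\in D$. For the other $x$ in $[-R,R]^p$, let it be $(f'+\bar f\mathbf 1_{Z_1})/(1+Cd(x)/\eta^2)$, and let it be $f^*$ elsewhere. It integrates to at most one, so $\tilde\Lambda=\prod_t\tilde f(z_t)/f^*(z_t)$ has expectation at most one. The preceding bounds give
\[
\log\Lambda_T(\theta)\le\log\tilde\Lambda+kp\log(2c_0R)+3 .
\]
By Markov's inequality, $\tilde\Lambda\le nR$ for all brackets with probability at least $1-1/R$. Hence $\sup_{\mathcal T}\log\Lambda_T\le(1+C/\beta)\log n+C\log R$, where $C$ does not depend on $\beta$. Take $\beta$ large, and use Lemma \ref{loc} outside $\mathcal T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{null}]
Let $M\le M_0$, let $\theta_n\in\Theta_M$ satisfy $h(\theta_n)\to0$, and label the regimes by increasing variance. Along a subsequence, $f_{\theta_n}(\cdot\mid x)\to f^*(\cdot\mid x)$ in $L^1$ for almost every $x$. Fix such an $x$. Along further subsequences the weights converge, and each component either converges to a normal density or converges vaguely to zero. Distinct normal densities are linearly independent. It follows that $M=M_0$ and that the weights, means and variances at $x$ converge to their true values. As $\mu_j$ and $\ell_j-\ell_1$ are affine, $\theta_n\to\theta^*$ under the normalization $\ell_1=0$. By Lemma \ref{loc}, this proves the claim for $M<M_0$, and it shows that for $M=M_0$ only a shrinking neighborhood of $\theta^*$ matters.

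Near $\theta^*$, the first three derivatives of $\log f_\theta(z)$ are bounded by polynomials in $z$. A directional derivative of $f_\theta$ at $\theta^*$ has the form $\sum_kP_k(y;x)f_k^*(y\mid x)$, with $P_k$ quadratic in $y$. If it vanishes, then so does each $P_k$, because the variances differ. The derivatives of all $\sigma_k$, $\mu_k(x)$ and $\pi_k(w)$ then vanish, and the direction is zero. The information matrix is thus positive definite. The usual quadratic expansion, with a martingale difference score, gives the bound $O_p(1)$.
\end{proof}

\section{Details for the cells}

\subsection{Auxiliary results}

The first lemma is an inequality of Remez type. The use of an ascending chain of ideals in its proof is taken from Novikov and Yakovenko (1999).

\begin{alem}\label{remez}
For all $n$ and $d$ there is a $c>0$ with the following property. Let $P\subset\RR^d$ be a convex body, and let $F=\sum_{j\le n}c_je^{Q_j}$, where the $c_j$ are real and the $Q_j$ are real polynomials of degree at most two with oscillation at most one on $P$. Then $|F|\ge c\sup_P|F|$ on a subset of $P$ of relative volume at least $3/4$.
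\end{alem}

\begin{proof}
By John's theorem we may assume that $P$ lies between the centered balls of radii $1$ and $d$. We may also assume $Q_j(0)=0$ and $\max|c_j|=1$. The coefficients of the $Q_j$ are then bounded. For a unit vector $u\in\mathbb C^d$, the functions $e_j(s)=c_je^{Q_j(su)}$ satisfy $e_j'=(a_j+b_js)e_j$ with bounded $a_j$ and $b_j$. Consider the polynomial ring in $s,a_j,b_j,e_j$ with this derivation, and put $\Phi=\sum_je_j$. The ideals generated by $\Phi,\Phi',\dots,\Phi^{(k)}$ stabilize. So, for some $k_0$ depending only on $n$, we have $\Phi^{(k_0)}=\sum_{k<k_0}P_k\Phi^{(k)}$ with fixed polynomials $P_k$.

Thus $s\mapsto F(su)$ solves a linear differential equation with bounded coefficients on $[0,2d]$. By Gronwall's inequality, $|F|\le C\|F\|_*$ on the complex ball of radius $2d$, where $\|F\|_*$ is the largest absolute partial derivative of order less than $k_0$ at the origin. The functions $F/\|F\|_*$ therefore form a normal family, none of whose limits is identically zero. The real zeros of any limit form a null set, and the claim follows by compactness.
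\end{proof}

The second lemma is a quantitative form of identifiability; see Moitra and Valiant (2010) for results of this kind.

\begin{alem}\label{sep}
Let $b\ge1+|x|$. Let $f$ be a linear combination of fewer than $M_0$ normal densities, with variances at least $\underline\sigma^2$ and means in $[-b,b]$. Then
\[
\int_{|y|\le C(1+|x|)}|f(y)-f^*(y\mid x)|\,dy\ge cb^{-C}\min_k\pi_k^*(w).
\]
\end{alem}

\begin{proof}
Let the reciprocals of the true variances be at least $2\delta$ apart, where $\delta\le1$. For some $k$, the reciprocal variance of $f_k^*$ is then at least $\delta$ away from those of all the other densities $e^{Q_1},\dots,e^{Q_n}$ that occur in $f^*-f$. The operator
\[
\mathcal D=(\partial_y-Q_n')^{2^{n-1}}\cdots(\partial_y-Q_2')^2(\partial_y-Q_1')
\]
annihilates each $e^{Q_i}$, because the first $i-1$ factors multiply it by a polynomial of degree less than $2^{i-1}$. It multiplies $f_k^*$ by a polynomial of degree $r=2^n-1$ whose leading coefficient is at least $\delta^r$ in absolute value. Let $\chi$ be a fixed smooth probability density supported in $[-1,1]$. The integral of $\mathcal D(f^*-f)$ against $\chi^{(r)}(y-\mu_k^*(x))/f_k^*(y\mid x)$ is then at least $c\pi_k^*(w)$ in absolute value. Integration by parts bounds it by $Cb^r\int_{|y-\mu_k^*(x)|\le1}|f^*-f|\,dy$.
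\end{proof}

The third lemma collects some convex geometry. The arguments for (b) and (c) are in the spirit of the cap coverings of B\'ar\'any and Larman (1988).

\begin{alem}\label{convex}
(a) If an affine function has oscillation $\Delta>0$ on a convex body in $\RR^d$, the part of the body on which it lies in a given interval of length $\delta$ has relative volume at most $d\delta/\Delta$.

(b) Let $E\subset\RR^m$ be a convex body, let $v>0$, and put $r=2+|E|/v$. There are at most $C(r\log r)^m$ convex sets, each of volume at most $Cv$, such that every convex subset of $E$ of volume at most $v$ lies in one of them.

(c) Let $u_1,\dots,u_K$ be affine, with $K\le M$. Let $U=\min_iu_i$ satisfy $\max_WU>0$, and put $S'=\{w\in W:U\ge0\}$. Let $v_1,\dots,v_{2m}$ be the distances to the faces of $W$, and put $s_i=\max_{S'}u_i$ and $t_e=\max_{S'}v_e$. Then
\[
S'\subset\{w\in W:u_i-u_a\le s_i\text{ for all }i,a,\ \ v_e\le t_e\text{ for all }e\},
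\]
and the set obtained by doubling all $s_i$ and $t_e$ has volume at most $C|S'|$.
\end{alem}

\begin{proof}
(a) The body contains two cones over any of its level sections, with total height equal to its width.

(b) By John's theorem, assume that $E$ lies between balls of radii $1$ and $m$. Assume also $v<|E|$, and enlarge the subsets to have volume exactly $v$. For such a subset $S$, let $\mathcal U_S$ be the set of $(m+1)$-tuples of points of $S$ that span a simplex of volume at least $cv$. By John's theorem again, $|\mathcal U_S|\ge cv^{m+1}$ if $c$ is small. All these tuples span a volume at most $v$. The volume of a simplex is proportional to the product of $m$ successive heights. For uniformly distributed points of $E$, each height is below $s$ with conditional probability at most $Cs$. A dyadic decomposition shows that all the $\mathcal U_S$ lie in one set of measure at most $Cv(\log r)^m$.

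A maximal family of subsets with disjoint $\mathcal U_S$ thus has at most $C(r\log r)^m$ members. Any other subset $S$ shares a tuple with some member $S^\circ$. With respect to this tuple, the points of $S$ have barycentric coordinates bounded by $1/c$. So $S$ lies in $w^\circ+C(S^\circ-S^\circ)$ for a fixed $w^\circ\in S^\circ$, and this convex set has volume at most $Cv$.

(c) The inclusion is immediate. Let $n=K+2m$, and let $\bar w$ be the average of $n$ points of $S'$ at which the maxima $s_i$ and $t_e$ are attained. Then $u_i(\bar w)\ge s_i/n$ and $v_e(\bar w)\ge t_e/n$. For $w$ in the doubled set, put $w'=\bar w+(\bar w-w)/(2n)$. Then $v_e(w')\ge0$ for all $e$, so that $w'\in W$. Also
\[
u_i(w')\ge s_i/n-\{U(w)+2s_i\}/(2n)=-U(w)/(2n)\quad\text{for all }i.
\]
Hence $U(w)\ge-2n\max_WU$. As $U$ is concave, $w$ lies in the dilation of $S'$ by the factor $2n+1$ about a maximizer of $U$.
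\end{proof}

\subsection{Proof of Lemma \ref{env}}

Fix $\theta\in\mathcal T$. All regimes considered are active. Put $\mathcal S_j=S_j\times[-R,R]^{p+1-m}\subset Z$. Since $\psi_j$ is convex and at most $B$ somewhere,
\begin{equation}\label{dil}
\text{for $b\ge2B$, \ $S_j(b)$ lies in a dilation of $S_j$ by the factor $b$ about a point of $S_j$.}
\end{equation}
For $z_0\in\mathcal S_j$ and $\rho\le1/B$, let $P=z_0+\rho(\mathcal S_j-z_0)$. By Lemma \ref{dgp}(b), the densities $g$, $g_w$ and $f^*$ vary by bounded factors on $P$. The function $-\log\pi_j$ is convex and takes values in $[0,2B+\log M]$ on $S_j$. Therefore
\begin{equation}\label{wt}
\pi_j\ge c\,\pi_j(w_0)\quad\text{on }P .
\end{equation}

\emph{Step 1: regimes with large parameters.} Put $b_0=B^{p+3}$. Call $j$ \emph{tame} if $\sigma_j+\sup_{\mathcal S_j}|\mu_j|\le b_0$, and \emph{wild} otherwise. Let $j$ be wild, and take $\rho=1/B$. Either $\sigma_j\ge2R$, or by Lemma \ref{convex}(a) we have $|\mu_j|>R$ on at least half of $P$. In both cases, for at least half of the points of $P$, the density $f_j(\cdot\mid x)$ puts half of its mass outside $[-R,R]$. Now
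\[
\int_{|y|>R}f_\theta g\,dz\le2h^2(\theta)+2\PP(|y_t|>R)\le\wp/T.
\]
With (\ref{wt}), this gives $\pi_j(w_0)g(x_0)\le\wp/(T|S_j|)$.

Let $f^0=\sum_{j\text{ tame}}\pi_jf_j$. On $Z$, the function $g(f_\theta-f^0)$ is thus bounded by the right side of the lemma. It remains to prove the lemma with $f^0$ in place of $f_\theta$, and we know that
\begin{equation}\label{f0}
\int_Z\bigl(\sqrt{f^0}-\sqrt{f^*}\bigr)^2g\,dz\le\wp/T .
\end{equation}

\emph{Step 2: an ordering of the regimes.} Put $b_{n+1}=b_n^{5p+7}$. One of the first $M^2+1$ intervals $(b_n,b_{n+1}]$ contains none of the numbers $\sup_{S_j}\psi_i$. Call it $(b,b']$, and note that $b\le b_{M^2}=\wp$. Write $j\preceq i$ if $\sup_{S_j}\psi_i\le b$.

Suppose $j\preceq i$. Then $|\ell_i-\ell_j|\le b$ on $S_j$. By (\ref{dil}), $|S_j|\le b^m|S_i|$, and an affine function bounded by one on $\mathcal S_i$ is bounded by $2b$ on $\mathcal S_j$. If also $i\preceq k$, then $\psi_k\le\psi_i+|\ell_i-\ell_k|\le b+2b^2\le b'$ on $S_j$, so that $j\preceq k$. Thus $\preceq$ is a preorder. We refer to its equivalence classes as \emph{classes}.

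Suppose instead that $j\not\preceq i$. Then $\ell_j-\ell_i$ exceeds $b'-2B$ somewhere on $S_j$, whereas $|\ell_j-\ell_i|\le2B$ on $S_i\cap S_j$. By Lemma \ref{convex}(a), $|S_i\cap S_j|\le CB|S_j|/b'$. From now on take $\rho=b^{-5}$, so that $|P|=b^{-5(p+1)}|\mathcal S_j|$. It follows that
\begin{equation}\label{alone}
\text{on at least $3/4$ of $P$, the point $w$ lies only in cells $S_i$ with $j\preceq i$.}
\end{equation}

\emph{Step 3: induction over the classes.} Let $q=gf^*$ and $H(r)=\min(|r|,r^2)$. Then $H(r_1+r_2)\le4H(r_1)+4H(r_2)$, and $H(r)$ is within constant factors of $(\sqrt{1+r}-1)^2$ for $r\ge-1$. For a class $\mathcal C$, put
\[
r_{\mathcal C}=\sum_{i\in\mathcal C}\pi_i\bigl\{\mathbf 1(i\text{ tame})f_i/f^*-1\bigr\}.
\]
On $Z$ we have $f^*\ge e^{-CR^2}$, while $\pi_i\le e^{-B}$ outside $S_i(B)$. So $r_{\mathcal C}$ is negligible outside the cells of $\mathcal C$, and $r=f^0/f^*-1$ equals $\sum_{\mathcal C}r_{\mathcal C}$ up to a negligible term. It therefore suffices to show that
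\begin{equation}\label{ind}
\sup_Zq\,H(r_{\mathcal C})\le\wp/(T|S_j|)\quad\text{for all }j\in\mathcal C .
\end{equation}
The cells of a class have volumes within a factor $\wp$ of each other, so we need only consider a point $z_0\in\mathcal S_j$. Assume that (\ref{ind}) holds for all classes strictly above $\mathcal C$.

With $D=\sum_ke^{\ell_k^*}f_k^*$, we can write $r_{\mathcal C}=\pi_jF/D$, where
\[
F=\sum_{i\in\mathcal C}e^{\ell_i-\ell_j}\Bigl\{\mathbf 1(i\text{ tame})f_i\sum_ke^{\ell_k^*}-D\Bigr\}.
\]
This is a linear combination of at most $2MM_0$ exponentials of quadratics. On $\mathcal S_j$ we have $|\ell_i-\ell_j|\le b$, and $|\mu_i|\le2b^2$ for tame $i\in\mathcal C$. Hence all these quadratics have oscillation at most one on $P$, and $D$ varies by a bounded factor there. By Lemma \ref{remez} and (\ref{wt}), $|r_{\mathcal C}|\ge c|r_{\mathcal C}(z_0)|$ on $3/4$ of $P$. By (\ref{alone}), on a subset of $P$ of relative volume $1/2$ it also holds that $r_{\mathcal C}=r-\sum_{\mathcal C'\succ\mathcal C}r_{\mathcal C'}$ up to a negligible term. Averaging over this subset gives
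\[
q(z_0)H(r_{\mathcal C}(z_0))\le\frac C{|P|}\int_Zq\,H(r)\,dz+C\sum_{\mathcal C'\succ\mathcal C}\sup_Zq\,H(r_{\mathcal C'})+e^{-cR^2}.
\]
The first term is at most $\wp/(T|S_j|)$ by (\ref{f0}). So is the second, by the induction hypothesis and the fact that $|S_i|\ge|S_j|/\wp$ when $j\preceq i$. This proves (\ref{ind}). \qed

\subsection{Proof of Lemma \ref{count}}

We encode each $\theta\in\mathcal T$ by a sequence of choices, and count the choices. For an active $j$, let $\bar g_j$ be the smallest power of two exceeding $\sup_{S_j}g_w$. Let $\gamma_j$ be the smallest power of two exceeding $\max\{\bar g_j|S_j|,N/T\}$. Then $\PP(w_t\in S_j)\le\gamma_j$ and $|S_j|\le\gamma_j/\bar g_j$. Number the active regimes so that $\gamma_1\ge\gamma_2\ge\cdots$. As the cells cover $W$, we have $1/(2M)\le\gamma_1\le\wp$. Recording the active set, its order, and all $\bar g_j$ and $\gamma_j$ takes $\wp$ choices.

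At stage $n$ we will have recorded convex sets $E_j^n$, for $j\ge n$, such that
\begin{equation}\label{stage}
S_j\subset E_j^n\subset W,\qquad|E_j^n|\le\wp\gamma_n/\bar g_j .
\end{equation}
At stage one, take $E_j^1=W$. We show below that the passage from stage $n$ to stage $n+1$ takes at most $\wp\tau^{-\kappa}$ choices, where $\tau=\gamma_{n+1}/\gamma_n$. The total is then at most $\wp T^\kappa$. The sets $E_j=E_j^j\cap\{g_w\le\bar g_j\}$ have the required properties: $|E_j|\le\wp|S_j|$ if $\gamma_j>2N/T$, and $\PP(w_t\in E_j)\le\wp N/T$ otherwise.

Let $\Gamma=b_{M^2}^{5m+1}$, with $b_n$ as in the preceding proof. If $\tau\ge1/\Gamma$, we keep the old sets. So assume $\tau<1/\Gamma$. Call the regimes $1,\dots,n$ \emph{heavy} and the other active regimes \emph{light}. Let $I$ contain one regime from each class that is maximal for the restriction of $\preceq$ to the heavy regimes, and put $K=|I|$. Recording $I$ takes a bounded number of choices.

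\emph{Step 1: the size of the heavy classes.} We claim that if $i$ is heavy and $\gamma_i\ge\exp(C_0\sqrt R)/T$, then at least $M_0$ heavy regimes $j$ satisfy $i\preceq j$.

Form $P$ for regime $i$ at a point whose $w$-component maximizes $g_w$ on $S_i$. By (\ref{alone}), there is a set of values of $w_t$, of probability at least $cb^{-5m}\gamma_i$, that meets only cells $S_j$ with $i\preceq j$. Remove the light cells, whose total probability is at most $M\gamma_i/\Gamma$. Remove also the event $|x_t|>C\sqrt R$, whose probability is at most $T^{-2}$ for large $C$. This leaves a set of values of $x_t$ with probability at least $\gamma_i/\wp$, on which $\min_k\pi_k^*\ge e^{-C\sqrt R}$.

If the claim failed, then on this set $f^0$ would be, up to a negligible term, a combination of fewer than $M_0$ normal densities with means bounded by $b_0$. Lemma \ref{sep} and (\ref{f0}) would give $\gamma_i\le\wp e^{C\sqrt R}/T$. This is a contradiction when $C_0$ is large.

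If $M>M_0+1$, the claim applies to every heavy regime. Each maximal class then has at least $M_0$ heavy members, so
\begin{equation}\label{size}
n\ge KM_0 .
\end{equation}
If $M=M_0+1$, then $n\le M_0$, and the claim for $i=1$ shows that $1\preceq j$ for every heavy $j$. Moreover $|S_1|\ge c$. So Lemma \ref{convex}(a) extends the bound $|\ell_j-\ell_1|\le b$ on $S_1$ to the bound $CR^mb$ on $W$. Then $\psi_1\le2B+CR^mb\le b'$ on $S_j$, that is, $j\preceq1$. In this case $K=1$ and $n=M_0$, and (\ref{size}) holds again.

\emph{Step 2: refining the light cells separately.} For each light $j$, apply Lemma \ref{convex}(b) to $E_j^n$ with $v=\gamma_{n+1}/\bar g_j$, and intersect the resulting sets with $W$. This achieves (\ref{stage}) at stage $n+1$ with at most $\wp\tau^{-m(M-n)}$ choices.

\emph{Step 3: refining the light cells together.} We show that $\wp\tau^{-D_K}$ choices also suffice. Put $\Psi=\max_{i\in I}\ell_i$ and, for light $j$,
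\[
S_j'=\{w\in W:\ell_j+2B\ge\Psi\}\supset S_j .
\]
Outside the light cells the largest index belongs to a heavy regime, and so it is at most $\Psi+b$. Hence $S_j'$ lies in the union of $S_j(2b)$ and the light cells. Shrink $S_j'$ by the factor $1/B$ toward a point of $S_j$ at which $g_w$ is largest. On the shrunken set $g_w\ge c\bar g_j$, so its volume is at most $|S_j(2b)|+C\gamma_{n+1}/\bar g_j$. By (\ref{dil}),
\begin{equation}\label{prime}
|S_j'|\le\wp\gamma_{n+1}/\bar g_j .
\end{equation}

Suppose first that $m=1$. The interval $S_j'$ contains a minimizer of $\Psi-\ell_j$ over $W$, which can be taken to be an endpoint of $W$ or one of the at most $K-1$ kinks of $\Psi$. Record which of these points is attached to each light $j$. For each kink in use, take the attached $j$ with the largest $\bar g_j$. By (\ref{prime}) the kink is within $\wp\gamma_{n+1}/\bar g_j$ of $E_j^n$. It can therefore be located to within $\gamma_{n+1}/\bar g_j$ with $\wp/\tau$ choices. This determines intervals satisfying (\ref{stage}) at stage $n+1$ for all light regimes, with $\wp\tau^{-(K-1)}$ choices in all.

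Now let $m\ge2$. Apply Lemma \ref{convex}(c) with $u_i=\ell_j+2B-\ell_i$, $i\in I$. It places $S_j'$ in a polytope cut out of $W$ by constraints $v_e\le t_e$ and $\ell_a-\ell_i\le s_i$, where $a$ and $i$ are distinct members of $I$. Let $\|\ell\|$ denote the largest absolute coefficient of $\ell$. Round $t_e$ up to a number $2^\nu$, and in the constraint for $(a,i)$ round $s_i$ up to a number $2^\nu\|\ell_a-\ell_i\|$, in each case with an integer $|\nu|\le R^2$. If no such number is large enough, the constraint is vacuous on $W$ and we drop it. Each right side is at most doubled, unless $\nu$ has its lowest value, in which case the added volume is negligible. So the rounded polytope also satisfies the bound (\ref{prime}).

Record all the integers $\nu$, and the position and sign of the largest coefficient of each $\ell_a-\ell_i$. This takes $\wp$ choices. The constraints on the $v_e$ are now known, which settles the case $K=1$. If $K\ge2$, each remaining constraint reads $\lambda(w)\le0$, where the coefficients of the affine function $\lambda$ are known linear forms in the vector
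\[
\zeta=(\ell_a-\ell_{a_0})_{a\in I\setminus\{a_0\}}\in\RR^{D_K+1},\qquad a_0\in I\text{ fixed}.
\]
For the constraints of regime $j$, use affine coordinates in which $E_j^n$ lies between the centered balls of radii $1$ and $m$. The coefficients of $\lambda$ are still known linear forms in $\zeta$. Unless $\lambda=0$, divide them by the largest one in absolute value, and record the results to within $\tau$. Over all constraints of all light regimes, these records are determined by the signs of $O(1/\tau)$ linear forms in $\zeta$. An arrangement of $k$ hyperplanes through the origin of $\RR^{D_K+1}$ has $O(k^{D_K})$ faces. So there are $O(\tau^{-D_K})$ possible records.

Each record gives, for each constraint, a half-space that contains the part of $E_j^n$ satisfying the constraint and adds at most $C\tau|E_j^n|$ to its volume. Intersect $E_j^n$ with these half-spaces and with the constraints on the $v_e$. This achieves (\ref{stage}) at stage $n+1$.

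\emph{Conclusion.} Use whichever of Steps 2 and 3 has the smaller exponent. By (\ref{size}), that exponent is at most $\min\{m(M-KM_0),D_K\}\le\kappa$. \qed

\section{Details for the lower bounds and the theorems}

\subsection{A half-space dominated by one regime}

\begin{alem}\label{cap}
There are a vector $u\ne0$ and a true regime $k$ such that, as $b\to\infty$, $-\log\PP(u'w_t>b)$ is of exact order $b^2$ and
\[
\E[1-\pi_k^*(w_t)\mid u'w_t>b]\le e^{-cb}.
\]
\end{alem}

\begin{proof}
For a nonrandom sequence $s$ of past regimes, let $\Sigma_s$ be the covariance matrix of $w_t$ in the linear autoregression that follows $s$. By Assumption \ref{ass}(i) these matrices are uniformly bounded. They are uniformly positive definite, because $w_t$ depends on the last $m$ innovations through a triangular matrix with bounded entries and diagonal entries at least $\underline\sigma$. Put $\Omega(u)=\sup_su'\Sigma_su$. We first show that
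\begin{equation}\label{ld}
b^{-2}\log\PP(u'w_t>b)\to-1/\{2\Omega(u)\}\quad\text{for all }u\ne0 .
\end{equation}
For any $n$, the variable $u'w_t$ differs by at most $C+C\varrho^n|x_{t-n}|$ from a linear form in $\varepsilon_{t-1},\dots,\varepsilon_{t-n}$ whose coefficients depend only on the last $n$ regimes. A union bound over the $M_0^n$ forms, with the exponential moment of $x_{t-n}$, gives the upper bound on letting $n\to\infty$. For the lower bound, fix $s$ and $n$. Require that $|x_{t-n}|\le1$, that the regimes follow $s$, and that the innovations lie in a unit cube around the shortest vector at which the form equals $b+C_n$, with $C_n$ a large constant. Along such a path every mixing weight is at least $e^{-O(b)}$, which does not affect the limit. Optimizing over $s$ and $n$ proves (\ref{ld}).

The function $\Omega$ is strongly convex. It is differentiable almost everywhere, and its gradient has a Lipschitz inverse, so the preimage of a null set under the gradient is null. Let $\alpha_k$ be the slope vector of $\ell_k^*$. By Assumption \ref{ass}(iii), we can choose $u\ne0$ such that $v=\nabla\Omega(u)$ exists and the numbers $\alpha_k'v$ are distinct. Let $k$ give the largest of them. For $i\ne k$ put $e=\alpha_k-\alpha_i$, so that $e'v>0$. For $\delta,\epsilon>0$, the event $\{u'w_t>b,\ e'w_t\le\delta b\}$ implies $(u-\epsilon e)'w_t>(1-\epsilon\delta)b$. If $\delta$ and then $\epsilon$ are small, $(1-\epsilon\delta)^2/\Omega(u-\epsilon e)>1/\Omega(u)$. By (\ref{ld}), the event then has probability at most $e^{-cb^2}\PP(u'w_t>b)$. On the rest of $\{u'w_t>b\}$ we have $\pi_i^*\le Ce^{-\delta b}$.
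\end{proof}

\subsection{Proof of Lemma \ref{low}}

Let $N_1=\exp(c_1\sqrt R)$, and let $\mathcal H=\{u'w>b\}$ be the half-space of probability $N_1/T$. Then $b$ is of order $\sqrt R$. By Lemma \ref{cap}, $T\E[(1-\pi_k^*(w_t))\mathbf 1(w_t\in\mathcal H)]\to0$ if $c_1$ is small. So, with probability tending to one, $s_t=k$ whenever $w_t\in\mathcal H$. Also $\E[\mathbf 1(s_t=k)\log^+(f^*/f_k^*)\mid x_t]\le1-\pi_k^*(w_t)$. Hence
\begin{equation}\label{free}
\sum_{t:w_t\in\mathcal H}\log^+\{f^*(z_t)/f_k^*(z_t)\}=o_p(1).
\end{equation}
In each of the constructions below a scale parameter $\Upsilon$ tends to infinity for fixed data. The limiting likelihood is a lower bound for the supremum.

\emph{Part (i).} Let $n=\lfloor R^{1/3}\rfloor$. For $1\le i\le n+1$, let $\mathcal H_i=\{u'w>b^{(i)}\}\subset\mathcal H$ have probability $\nu_i/T$, where $\nu_i=N_1R^{-2i}\ge N_1^{1/2}$. Add to the true model a regime with index $\Upsilon(u'w-b^{(i)})$, equal to regime $k$ except for its intercept. Optimizing the intercept and using (\ref{free}) gives
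\[
2\sup_{\Theta_M}\log\Lambda_T\ge\max_{i\le n}\frac{\bigl(\sum_{t:w_t\in\mathcal H_i}\varepsilon_t\bigr)^2}{\#\{t:w_t\in\mathcal H_i\}}-o_p(1).
\]
Continue the process beyond time $T$. The visits to the disjoint sets $\mathcal H_i\setminus\mathcal H_{i+1}$ are predictable, so the innovations at these visits form independent sequences of independent standard normal variables. Let $\xi_i$ be the sum of the first $\lfloor\nu_i\rfloor$ terms of the $i$th sequence, divided by $\lfloor\nu_i\rfloor^{1/2}$. By Lemma \ref{bern}(a), the numbers of visits to $\mathcal H_i$ and to $\mathcal H_i\setminus\mathcal H_{i+1}$ up to time $T$ are both $\nu_i\{1+O(R^{-2})\}$. The sum of the innovations over the visits to $\mathcal H_{i+1}$ has variance $\nu_iR^{-2}$. By the inequalities of Kolmogorov and Chebyshev, $\nu_i^{-1/2}\sum_{t:w_t\in\mathcal H_i}\varepsilon_t$ is within one of $\xi_i$, except with probability $O(R^{-2})$. As $\max_{i\le n}\xi_i^2=(2+o_p(1))\log n$, part (i) follows.

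\emph{Part (ii).} The event $\{w_t\in\mathcal H,\ \varepsilon_t>(\log N_1)^{1/2}\}$ has probability at least $N_1^{1/3}/T$. By Lemma \ref{bern}(a), with probability tending to one it occurs at some time $t_0$; on $\{s_t=k\}$ it is determined by $z_t$. By (\ref{free}), $f^*(z_{t_0})\le CN_1^{-1/2}$. Put $\lambda(w)=u'(w-w_{t_0})$. Almost surely $\lambda(w_t)\ne0$ for $t\ne t_0$. Add two regimes to the true model. The first is a copy of regime $k$ with index $2\Upsilon\lambda$. The second has mean $y_{t_0}$, a fixed variance, and index $\Upsilon\lambda+\sqrt\Upsilon$. In the limit the first takes the observations with $\lambda(w_t)>0$, at a cost of $o_p(1)$ by (\ref{free}). The second takes observation $t_0$, with a gain of at least $\frac12\log N_1-C$.

\emph{Part (iii).} Let $K$ attain the maximum in (\ref{kappa}), and put $J=M-KM_0$. Given affine functions $\lambda_1,\dots,\lambda_K$, the \emph{wall} $(a,a')$ is the set on which $\lambda_a=\lambda_{a'}$ and this common value exceeds all the other functions. We first find such functions and $\kappa$ distinct points, lying on at most $J$ walls, with the following property: the $\kappa$ linear equations in the coefficients which state that $\lambda_a=\lambda_{a'}$ at these points are linearly independent. For $m=1$, take $\min(J,K-1)$ kinks of a convex piecewise linear function with $K$ pieces.

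For $m\ge2$, the count is that of parallel redrawings of a framework (Whiteley, 1996), and we give a direct construction. Start from $\lambda_1=0$ and $\lambda_a(w)=w^{(1)}\cos\vartheta_a+w^{(2)}\sin\vartheta_a-1$, where $w^{(1)},w^{(2)}$ are the first two coordinates and $0<\vartheta_2<\dots<\vartheta_K<1$. All walls $(1,a)$ and $(a,a+1)$ are nonempty open subsets of hyperplanes. A small perturbation preserves this and makes any $m+2$ or fewer of the coefficient vectors affinely independent. We select walls, and put $m$ affinely independent points on each selected wall. We begin with $(1,2)$, which gives rank $m$, and bring in the functions $\lambda_3,\dots,\lambda_K$ in order, by moves of two kinds.
\begin{itemize}
\item Bring in one function $\lambda_a$ with the wall $(1,a)$. The rank increases by $m$.
\item Bring in $r\le m$ functions $\lambda_{a+1},\dots,\lambda_{a+r}$ with the $r+1$ walls $(a,a+1),\dots,(a+r-1,a+r),(a+r,1)$. The rank increases by at least $r(m+1)$.
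\end{itemize}
To justify the second move, take a change in the $r$ new functions alone that preserves the new equations. It changes the difference across each of the $r+1$ walls by a multiple of that difference. These changes sum to zero, and the $r+1$ differences are linearly independent. So all the multiples vanish, and the change is zero.

If $J\le K-1$, moves of the first kind give rank $mJ$ with $J$ walls. Otherwise use up to $J-K+1$ moves of the second kind, each as long as possible, and finish with the first kind. This uses at most $J$ walls and gives rank at least
\[
m(K-1)+\min\{m(J-K+1),K-2\}=\min(mJ,D_K).
\]
In both cases we can keep $\kappa$ independent equations.

By independence, there are disjoint bounded neighborhoods $\mathcal N_1,\dots,\mathcal N_\kappa$ of the $\kappa$ points with the following property. For any choice of one point from each neighborhood, nearby functions $\lambda_a$, depending continuously on the chosen points, put each point on its assigned wall.

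For bounded $x$, the density $f^*(\cdot\mid x)$ takes the value $R^{14}/T$ at some $|y|\le C\sqrt R$, and it varies by a bounded factor on an interval of length $1/R$ around this point. So the event
\[
\{w_t\in\mathcal N_i,\ |x_t|\le C,\ f^*(z_t)\le CR^{14}/T\}
\]
has probability at least $cR^{13}/T$. By Lemma \ref{bern}(a), with probability tending to one it occurs at some time $t_i$, for every $i$. Take the functions $\lambda_a$ that correspond to $w_{t_1},\dots,w_{t_\kappa}$.

For each $a\le K$ and $k\le M_0$, use a regime with density $f_k^*$ and index $\Upsilon\lambda_a+\ell_k^*$. For each selected wall $(a,a')$, use a regime with density $N(0,R^2)$ and index $\Upsilon(\lambda_a+\lambda_{a'})/2$. There are at most $M$ regimes in all, and the fitted density is always a convex combination of $f^*$ and the $N(0,R^2)$ density. At $w_{t_i}$ the latter has limiting weight at least $c$, so observation $t_i$ gains at least $R-C\log R$. Off the hyperplanes of the selected walls, the limit is $f^*$.

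For any fixed times $t_1,\dots,t_\kappa$, and any $t$ at distance at least $m$ from all of them, $w_t$ has a conditional density given $w_{t_1},\dots,w_{t_\kappa}$. Almost surely, therefore, at most $2m\kappa$ other observations lie on these hyperplanes. Each of them loses at most $C\log R$. This proves part (iii). \qed

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{null}, $LR_T(M)=2\sup_{\Theta_M}\log\Lambda_T+O_p(1)$, and Lemma \ref{low} gives the lower bounds. For the upper bounds, take one of the sets in Lemma \ref{count}. Let $E$ be the union of those $E_j$ that satisfy $\PP(w_t\in E_j)\le\wp N/T$. By Lemma \ref{env}, an envelope of the set is given by
\[
G^2(z)=\min\Bigl\{c_0,\ c_0\mathbf 1(w\in E)+\frac{\wp}{Tg(x)}\sum_j\frac{\mathbf 1(w\in E_j)}{|E_j|}\Bigr\},
\]
where the sum is over the remaining active $j$. It satisfies $\int_ZG^2(Tg+1)\,dz\le\wp N$. Lemma \ref{prob} now gives, with probability tending to one,
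\[
\sup_{\Theta_M}\log\Lambda_T\le(1+\delta)\kappa R+C_\delta(\log N+\log R).
\]
In case (i), $\kappa=0$ and $N=1$. In case (ii), $\kappa=0$ and $\log N=C_0\sqrt R$. In case (iii), $\log N=o(R)$ and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sel}]
By Lemma \ref{null}, the values $M<M_0$ are chosen with probability tending to zero. For $M>M_0$, the criterion at $M$ minus the criterion at $M_0$ equals $a_T(M-M_0)-LR_T(M)$. By Theorem \ref{main}, $LR_T(M)/\log T\to2\kappa(M_0,M)$ in all three ranges. This proves (i) and (ii).

For $m=1$, part (iii) follows from $\kappa=\lfloor(M-M_0)/(M_0+1)\rfloor$, with equality at $M_0=1$, $M=3$. Let $m\ge2$ and $K\ge2$. Use $M-KM_0\le M-M_0-(K-1)$, and average the two terms of the minimum in (\ref{kappa}) with weights proportional to $m+1$ and $m$. This gives $\kappa\le m(m+1)(M-M_0)/(2m+1)$. Conversely, take $M_0=1$, $M=3+n(2m+1)$ and $K=2+nm$. Both terms of the minimum equal $m+nm(m+1)$, and letting $n\to\infty$ gives the stated supremum.
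\end{proof}

\paragraph{The remarks after Theorem \ref{main}.} Suppose the means and variances are confined to a compact set with the true values in its interior. The upper bounds and Lemma \ref{null} continue to hold. In the proof of Lemma \ref{low}(i) the change of intercept tends to zero, so that construction remains available. In part (ii), let the second new regime be regime $k$ with a slightly larger variance. The gain at $t_0$ is then at least $c\log N_1$. In part (iii), take $K=2$, one outlier $t_1$, and the wall on which the first coordinate of $w$ equals $y_{t_1-1}$. Almost surely this wall contains no other observation. Put on it the true regime of largest variance, with that variance slightly increased. The gain is at least $cR$. So the three orders are unchanged.

For the second remark, note that Assumption \ref{ass}(iii) is used only in Lemma \ref{cap}. If the true weights are constant, then $\min_k\pi_k^*\ge c$ in Step 1 of the proof of Lemma \ref{count}. That lemma then holds with $N=\wp$, and the proof of Theorem \ref{main} gives $LR_T(M)=O_p(\log\log T)$ for $M\le2M_0$.

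\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}\small
\item B\'ar\'any, I., Larman, D.G., 1988. Convex bodies, economic cap coverings, random polytopes. Mathematika 35, 274--291.
\item Bickel, P., Chernoff, H., 1993. Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In: Statistics and Probability: A Raghu Raj Bahadur Festschrift. Wiley Eastern, pp. 83--96.
\item Carvalho, A.X., Tanner, M.A., 2005. Mixtures-of-experts of autoregressive time series: asymptotic normality and model specification. IEEE Transactions on Neural Networks 16, 39--56.
\item Chernikov, A., Galvin, D., Starchenko, S., 2020. Cutting lemma and Zarankiewicz's problem in distal structures. Selecta Mathematica 26, article 25.
\item Fukumizu, K., 2003. Likelihood ratio of unidentifiable models and multilayer neural networks. Annals of Statistics 31, 833--851.
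\item Gassiat, E., van Handel, R., 2013. Consistent order estimation and minimal penalties. IEEE Transactions on Information Theory 59, 1115--1128.
\item Gassiat, E., van Handel, R., 2014. The local geometry of finite mixtures. Transactions of the American Mathematical Society 366, 1047--1072.
\item Hagiwara, K., Hayasaka, T., Toda, N., Usui, S., Kuno, K., 2001. Upper bound of the expected training error of neural network regression for a Gaussian noise sequence. Neural Networks 14, 1419--1429.
\item Hartigan, J.A., 1985. A failure of likelihood asymptotics for normal mixtures. In: Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. 2. Wadsworth, pp. 807--810.
\item Jacobs, R.A., Jordan, M.I., Nowlan, S.J., Hinton, G.E., 1991. Adaptive mixtures of local experts. Neural Computation 3, 79--87.
\item Kasahara, H., Shimotsu, K., 2015. Testing the number of components in normal mixture regression models. Journal of the American Statistical Association 110, 1632--1645.
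\item Laskowski, M.C., 1992. Vapnik--Chervonenkis classes of definable sets. Journal of the London Mathematical Society 45, 377--384.
\item Liu, X., Shao, Y., 2004. Asymptotics for the likelihood ratio test in a two-component normal mixture model. Journal of Statistical Planning and Inference 123, 61--81.
\item Meitz, M., Saikkonen, P., 2017. Testing for observation-dependent regime switching in mixture autoregressive models. arXiv:1711.03959.
\item Mendes, E.F., 2026. Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\item Meyn, S., Tweedie, R.L., 2009. Markov Chains and Stochastic Stability, 2nd Edition. Cambridge University Press.
\item Moitra, A., Valiant, G., 2010. Settling the polynomial learnability of mixtures of Gaussians. In: Proceedings of the 51st IEEE Symposium on Foundations of Computer Science, pp. 93--102.
\item Novikov, D., Yakovenko, S., 1999. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. Annales de l'Institut Fourier 49, 563--609.
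\item Olteanu, M., Rynkiewicz, J., 2011. Asymptotic properties of mixture-of-experts models. Neurocomputing 74, 1444--1449.
\item Shen, J., He, X., 2015. Inference for subgroup analysis with a structured logistic-normal mixture model. Journal of the American Statistical Association 110, 303--312.
\item Whiteley, W., 1996. Some matroids from discrete applied geometry. Contemporary Mathematics 197, 171--311.
\item Wilkie, A.J., 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. Journal of the American Mathematical Society 9, 1051--1094.
\item Wong, C.S., Li, W.K., 2001. On a logistic mixture autoregressive model. Biometrika 88, 833--846.
\item Yao, Y.-C., 1988. Estimating the number of change-points via Schwarz' criterion. Statistics and Probability Letters 6, 181--189.
\end{list}

\end{document}
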